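# SIMULTANEOUS RESOURCE ALLOCATION WITH UNKNOWN BUDGETS: THE EXACT WORST-CASE LOSS IN THE GAUSSIAN SELECTION RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies ranking and selection when input data collection and simulation draw on separate budgets whose sizes are not known in advance. Performance is measured by the normal-approximation rate of false selection of Wang and Zhou (2023). Their optimal allocation depends on the ratio of the two budgets, and it can lose an arbitrarily large factor if that ratio changes. We prove that every instance has a single allocation attaining at least $(2+\sqrt2)/4\approx 85.4\%$ of the optimal rate for all budgets at once, and that this constant is best possible. We also find the exact constant for every number $D$ of budgets. It equals $2/(1+\sqrt D)$ when $D$ is a square. No sequential procedure can guarantee more if it must spend each budget on arrival and cannot see future budgets. Given consistent estimators, a simple sequential algorithm comes arbitrarily close to this guarantee.

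## 1 INTRODUCTION

A simulation study that selects the best of several designs has two sources of error. Input uncertainty is reduced by collecting data, and stochastic uncertainty is reduced by running replications. Wang and Zhou (2023) observed that these activities use different resources and can proceed side by side. They characterized the pair of allocation policies that maximizes an asymptotic rate of false selection when each resource delivers a known, constant budget per stage.

Consider a retailer whose demand data come from a survey team and whose replications run on a shared cluster. Halfway through the study, the team may be reassigned or the cluster may become free. With one budget, such a change would not affect the optimal proportions, because they do not depend on the size of the budget. With two budgets, the optimal proportions depend on the ratio, and data that have already been collected cannot be reallocated.

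We determine how much of the optimal rate can be guaranteed without knowing the budgets. With $D$ budgets, the worst-case loss factor in the normal-approximation rate is exactly

$$
\rho_D=\min_{q>0}\ \max_{m\in\{1,2,\dots\}}\ \frac{m\,(q^2+2q+D)}{(q+m)^2}. \tag{1}
$$

In particular, $\rho_2=4-2\sqrt2\approx1.172$, and $\sqrt D/2<\rho_D\le(1+\sqrt D)/2$. The upper bound holds for any number of designs and input sources, and fixed proportions attain it. The lower bound also holds for adaptive procedures that know every model parameter, provided that they can neither save budget for later nor see future budgets.

### 1.1 Literature Review

Glynn and Juneja (2004) characterized rate-optimal allocations of a single simulation budget. Wu and Zhou (2017), Xu et al. (2020), and Song and Kim (2025) let data collection and simulation share one budget. Wang and Zhou (2023) separated the two budgets and used the moving-average estimator of Wu et al. (2022). Wang and Zhou (2025) allowed several input budgets. They allocate the data first, according to input uncertainty alone, and then allocate the replications. They note that their algorithm can be run with varying stage-wise budgets, but their analysis assumes constant ones. These last two papers are the closest to ours, and Section 5 gives the worst-case losses of their allocations.

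Goldberger (2026) and Li and Wan (2026) examined how far procedures that must learn the means can match the optimal static rate. The obstruction studied here is different, since it remains when the means are known.

Several of our tools are standard. The criterion is a standardized maximin efficiency in the sense of Dette (1997). Lemma 1 is the usual duality of multivariate sample allocation (Bethel 1989). Algorithm 1 follows the idea of tracking a plug-in allocation with forced exploration (Garivier and Kaufmann 2016), and Theorem 3 uses the change of measure in Kaufmann et al. (2016). To our knowledge, the constant (1) and the matching bounds that establish it are new.

## 2 PROBLEM STATEMENT

There are $K$ designs with means $\mu_i(\theta)$ and $S$ independent input sources with true parameter $\theta^c$. Let $b$ be the best design, $\mathcal I$ the set of other designs, and $\delta_i=\mu_b(\theta^c)-\mu_i(\theta^c)$. Design $i$ has output variance $\sigma_i^2$. One observation from source $s$ costs $c_s$ and gives an estimate of $\theta_s^c$ with covariance $\Sigma_s$. Put

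$$
g(i,s)=\partial_{\theta_s}(\mu_b-\mu_i)^\top\,\Sigma_s\,\partial_{\theta_s}(\mu_b-\mu_i),
$$

evaluated at $\theta^c$.

Suppose that source $s$ receives the share $x_s$ of the stage-wise input budget $T_I$, and design $i$ receives the share $x_i$ of the simulation budget $T_S$. Wang and Zhou (2023, Problem (4)) choose the shares to minimize

$$
\max_{i\in\mathcal I}\ \frac1{\delta_i^2}\left[\frac{\lambda_{I,\eta}}{T_I}\sum_{s=1}^S\frac{c_s\,g(i,s)}{x_s}+\frac{\lambda_{S,\eta}}{T_S}\Big(\frac{\sigma_i^2}{x_i}+\frac{\sigma_b^2}{x_b}\Big)\right]. \tag{2}
$$

The positive constants $\lambda_{I,\eta}$ and $\lambda_{S,\eta}$ depend only on the drop rate $\eta$ of the moving average.

We write this criterion for $D\ge2$ budgets. Call sampling a source or simulating a design an *activity*. Budget $j$ pays for a finite set $\mathcal A_j$ of activities. These sets are disjoint, and budget $D$ is the simulation budget. The set of allocations is

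$$
\mathcal X=\Big\{x\ge0:\ \sum_{s\in\mathcal A_j}x_s=1\ \text{ for } j=1,\dots,D\Big\}.
$$

Given coefficients $a_{is}\ge0$ and a vector $\beta\in\mathbb R_+^D$, define

$$
f_{ij}(x)=\sum_{s\in\mathcal A_j}\frac{a_{is}}{x_s},\qquad V(x,\beta)=\max_{i\in\mathcal I}\sum_{j=1}^D\beta_jf_{ij}(x),\qquad V^*(\beta)=\min_{x\in\mathcal X}V(x,\beta),
$$

with the conventions $0/0=0\cdot\infty=0$. Criterion (2) is the case $D=2$ and $\beta=(\lambda_{I,\eta}/T_I,\ \lambda_{S,\eta}/T_S)$. A large $\beta_j$ means that resource $j$ is scarce.

Under the normal approximation, the rate of false selection is $1/(2V)$. For fixed proportions this rate is exact when the means are affine in $\theta$ and all sampling errors are independent normals with constant variances. All results below concern this criterion, except Theorem 3, which bounds error probabilities directly.

**Assumption 1** (Nondegeneracy) The best design is unique. For each $j$, there exist $i\in\mathcal I$ and $s\in\mathcal A_j$ with $a_{is}>0$.

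Assumption 1 is in force throughout. It implies $V^*(\beta)>0$ for $\beta\ne0$.

### 2.1 Allocation without Knowledge of the Budgets

The *loss* of an allocation $x$ at $\beta$ is $V(x,\beta)/V^*(\beta)$. Its worst-case loss is

$$
R(x)=\sup_{\beta\ge0,\ \beta\neq0}\frac{V(x,\beta)}{V^*(\beta)}.
$$

Thus $x$ attains at least the fraction $1/R(x)$ of the optimal rate, whatever the budgets are. To bound $\min_xR(x)$ we need two lemmas.

**Lemma 1** Let $\Omega$ be a finite set and let $d_{\omega s}\ge0$. With $\pi$ ranging over distributions on $\Omega$,

$$
\min_{x\in\mathcal X}\max_{\omega\in\Omega}\sum_s\frac{d_{\omega s}}{x_s}=\max_\pi\sum_{j=1}^D\Big(\sum_{s\in\mathcal A_j}\sqrt{\mathbb E_\pi d_{\omega s}}\Big)^2.
$$

*Proof.* The minimum exists by lower semicontinuity. It equals the infimum over strictly positive $x$, since mixing in a fraction $\varepsilon$ of the equal allocation costs at most a factor $1/(1-\varepsilon)$. For positive $x$, the function $\sum_s\mathbb E_\pi d_{\omega s}/x_s$ is continuous, convex in $x$, and linear in $\pi$. As $\pi$ ranges over a compact convex set, the infimum and maximum can be exchanged (Sion 1958). The Cauchy–Schwarz inequality evaluates the inner infimum. □

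In particular, with $w$ ranging over distributions on $\mathcal I$,

$$
V^*(\beta)=\max_w\sum_{j=1}^D\beta_j\phi_j(w),\qquad \phi_j(w)=\Big(\sum_{s\in\mathcal A_j}\sqrt{\textstyle\sum_iw_ia_{is}}\Big)^2. \tag{3}
$$

Hence $V^*$ is positively homogeneous and subadditive in $\beta$, and it is jointly continuous in $\beta$ and $a$. It follows that restricting to strictly positive $\beta$ does not change $R(x)$.

The next inequality is the source of the integer $m$ in (1).

**Lemma 2** Let $q>0$ and $\gamma=\min_{m\in\{1,2,\dots\}}(q+m)/\sqrt m$. For every $p\in\mathbb R_+^D$ there exists $h\in\mathbb R_+^D$ with $\|h\|_2\le1$ such that

$$
Q(h,p):=q\sum_jh_jp_j+\Big(\sum_j\sqrt{h_jp_j}\Big)^2\ \ge\ \gamma\sum_jp_j.
$$

*Proof.* Let $\Psi(p)$ be the maximum of $Q(h,p)$ over $h\ge0$ with $\|h\|_2\le1$. It is continuous and homogeneous of degree one. Let $p$ minimize $\Psi$ on the probability simplex, and write $\Psi$ for the minimum value. We must show that $\Psi\ge\gamma$. After deleting zero coordinates, we may assume $p>0$.

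The function $Q(\cdot,p)$ is concave, being a nonnegative combination of linear terms and geometric means. It is also homogeneous of degree one. Its maximizer $h$ therefore lies on the unit sphere. The maximizer is unique, since the midpoint of two maximizers could be scaled up. Moreover, $h>0$: raising a zero coordinate to $\varepsilon$ gains order $\sqrt\varepsilon$, while renormalizing loses $O(\varepsilon^2)$.

Since the maximizer is unique and $\nabla_pQ$ is jointly continuous for $p>0$, Danskin's (1966) theorem gives $\nabla\Psi(p)=\nabla_pQ(h,p)$. The Lagrange conditions for $h$ and $p$, with multipliers identified by Euler's identity, are

$$
\partial_{h_j}Q=\Psi h_j,\qquad \partial_{p_j}Q=\Psi .
$$

Because $Q$ depends only on the products $h_jp_j$, we have $h_j\partial_{h_j}Q=p_j\partial_{p_j}Q$. Hence $h_j^2=p_j$. Put $u_j=p_j^{1/4}$ and $Z=\sum_ju_j^3$. The condition for $p$ becomes

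$$
qu_j^2+Z/u_j=\Psi\qquad\text{for all }j. \tag{4}
$$

For fixed $Z$, the left side is strictly convex in $u_j$, so the $u_j$ take at most two values. If there are $m$ coordinates and all are equal, then $\Psi=(q+m)/\sqrt m\ge\gamma$.

Otherwise, $n\ge1$ coordinates equal some $u$ and $k\ge1$ coordinates equal $\tau u$, with $0<\tau<1$. Equating the two cases of (4) gives $Z=qu^3\tau(1+\tau)$, that is, $n+k\tau^3=q\tau(1+\tau)$. Also $u^{-4}=n+k\tau^4$. Substituting in (4),

$$
\Psi^2=\frac{(q+n+k\tau^3)^2}{n+k\tau^4}=\frac{q^2(1+\tau+\tau^2)^2}{n(1-\tau)+q\tau^2(1+\tau)}. \tag{5}
$$

Suppose first that $q\tau\le n$. Then $\tau(q+n)\le2n$, so

$$
\Big(1+\frac{k\tau^3}{q+n}\Big)^2\ge1+\frac{2k\tau^3}{q+n}\ge1+\frac{k\tau^4}{n}.
$$

The first expression in (5) gives $\Psi^2\ge(q+n)^2/n\ge\gamma^2$.

Suppose instead that $q\tau>n$. The second denominator in (5) is then at most $q\tau(1+\tau^2)$. With $y=\tau+1/\tau\ge2$, we get $\Psi^2\ge q(1+y)^2/y\ge9q/2$. In this case $q>1$, so $m=\lceil q\rceil$ lies in $[q,2q]$, and

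$$
\gamma^2\le q\,(2+q/m+m/q)\le9q/2\le\Psi^2. \qquad\square
$$

**Theorem 1** (Exact worst-case loss) Let $D\ge2$, and let $\rho_D$ be given by (1).

1. (**Upper Bound**) Every instance satisfying Assumption 1 has an allocation $x$ with $R(x)\le\rho_D$.
2. (**Lower Bound**) There is an instance with affine means and normal errors in which $R(x)\ge\rho_D$ for every allocation $x$.

**Remark 1.** The proof identifies a minimizing $q$ in (1). It is $\sqrt2$ for $D=2,3$, and it is $n$ for $D=n^2$. Hence

$$
\rho_2=4-2\sqrt2,\qquad \rho_3=7-4\sqrt2,\qquad \rho_{n^2}=\frac{n+1}2 .
$$

Taking $q=\sqrt D$ and using $(q+m)^2\ge4qm$ gives $\rho_D\le(1+\sqrt D)/2$. Monotonicity in $D$ gives $\rho_D\ge(1+\lfloor\sqrt D\rfloor)/2>\sqrt D/2$.

**Remark 2.** The drop rate enters (2) only through $\beta$. One allocation therefore attains the fraction $1/\rho_2=(2+\sqrt2)/4$ of the optimal rate for all $T_I$, $T_S$, and $\eta$ simultaneously. The drop rate can be tuned afterwards without changing the allocation.

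**Remark 3.** Some designs in the lower-bound instance have zero output variance. Replacing these variances by $\varepsilon>0$ can only increase $V$, and it changes $V^*$ continuously by (3). So $\rho_D$ is also the supremum of $\min_xR(x)$ over instances with positive variances.

*Proof.* For $q>0$, take $\gamma$ from Lemma 2 and put $C_q=(q^2+2q+D)/\gamma^2$. This is the inner maximum in (1). We prove the upper bound with $C_q$ for every $q$, and the lower bound with $C_q$ for one particular $q$. That $q$ must then attain the minimum in (1).

**Upper bound.** A *scenario* is a pair $(i,\beta)$ with $i\in\mathcal I$, $\beta\ge0$, and $V^*(\beta)\le1$. By homogeneity, we need an $x$ such that $\sum_j\beta_jf_{ij}(x)\le C_q$ in every scenario. Each such condition defines a closed subset of the compact set $\mathcal X$. It therefore suffices to treat a finite set of scenarios.

By Lemma 1, there is a random scenario $(i,\beta)$ in this finite set for which the minimax value equals

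$$
\rho=\sum_jL_j^2,\qquad\text{where}\quad L_j=\sum_{s\in\mathcal A_j}l_s,\quad l_s=\sqrt{\mathbb E[\beta_ja_{is}]}\quad(s\in\mathcal A_j).
$$

We must show that $\rho\le C_q$. Define the random variables

$$
y_j=\sqrt{\beta_j}\sum_{s\in\mathcal A_j:\ l_s>0}\frac{a_{is}}{l_s},\qquad\text{so that}\quad \mathbb E\big[\sqrt{\beta_j}\,y_j\big]=L_j .
$$

*Step 1.* Fix $\beta'\ge0$ with $V^*(\beta')\le1$, and fix $h'\ge0$ with $\|h'\|_2\le1$. We claim that

$$
U=\sum_jh_j'\sqrt{\beta_j'}\,y_j\qquad\text{satisfies}\qquad \mathbb E U^2\le1. \tag{6}
$$

Let $x'$ be optimal for $\beta'$. For each $j$ with $\beta_j'>0$, apply the Cauchy–Schwarz inequality first to the expectation and then to the sum over $s$:

$$
\mathbb E[Uy_j]=\sum_{s\in\mathcal A_j:\ l_s>0}\frac{\mathbb E\big[U\sqrt{a_{is}}\cdot\sqrt{\beta_ja_{is}}\big]}{l_s}\le\sum_{s\in\mathcal A_j}\sqrt{\mathbb E[U^2a_{is}]}\le\sqrt{\mathbb E[U^2f_{ij}(x')]}.
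$$

Since $\sum_j\beta_j'f_{ij}(x')\le1$ for every $i$, it follows that $\sum_j\beta_j'(\mathbb E[Uy_j])^2\le\mathbb EU^2$. Consequently,

$$
\mathbb EU^2=\sum_jh_j'\sqrt{\beta_j'}\;\mathbb E[Uy_j]\le\sqrt{\mathbb EU^2},
$$

which proves (6).

*Step 2.* Put $p_j=L_j\sqrt{\beta_j}\,y_j$, so that $\mathbb E\sum_jp_j=\rho$. In each scenario, choose $h$ by applying Lemma 2 to $p$. Define

$$
z_j=\big(h_j\sqrt{\beta_j}\,y_j\big)^{1/2},\qquad M_{jk}=\mathbb E[z_jz_k].
$$

Now let primes denote the same quantities for an independent copy of the scenario. Put

$$
U=\sum_jh_j'\sqrt{\beta_j'}\,y_j,\qquad U'=\sum_jh_j\sqrt{\beta_j}\,y_j'.
$$

Conditioning on one copy and using (6) gives $\mathbb EU^2\le1$ and $\mathbb EU'^2\le1$. The product $z_jz_j'$ is the geometric mean of the $j$th terms of $U$ and $U'$. Therefore

$$
\sum_{j,k}M_{jk}^2=\mathbb E\Big(\sum_jz_jz_j'\Big)^2\le\mathbb E[UU']\le1. \tag{7}
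$$

*Step 3.* We have $\sqrt{h_jp_j}=\sqrt{L_j}\,z_j$. By Lemma 2, the Cauchy–Schwarz inequality, and (7),

$$
\begin{aligned}
\gamma\rho\le\mathbb E\,Q(h,p)&=\sum_{j,k}\big(1+q\mathbf 1\{j=k\}\big)\sqrt{L_jL_k}\,M_{jk}\\
&\le\Big[\Big(\sum_jL_j\Big)^2+(q^2+2q)\sum_jL_j^2\Big]^{1/2}\le\sqrt{(D+q^2+2q)\,\rho}.
\end{aligned}
$$

Thus $\rho\le C_q$.

**Lower bound.** We first choose $q$. An integer $m\ge1$ minimizes $(q+m)/\sqrt m$ exactly when $m(m-1)\le q^2\le m(m+1)$. Consider all pairs $(q,\bar m)$ in which $\bar m$ is the mean of a distribution $\nu$ on the minimizers for $q$. These pairs form a connected staircase curve, along which $(\bar m-1)(q+1)$ runs continuously from $0$ to $\infty$. Choose $q$ and $\nu$ so that

$$
(\bar m-1)(q+1)=D-1.
$$

Since $\bar m<D$ and $\nu$ is supported on at most two consecutive integers, its support lies in $\{1,\dots,D\}$. Set

$$
r=\frac1{q+1}=\frac{\bar m-1}{D-1},\qquad v_m=1+(m-1)r=\frac{q+m}{q+1}.
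$$

The best design always outputs $0$. There is one other design for each set $J\subseteq\{1,\dots,D\}$ with $\nu_{|J|}>0$. Put

$$
a_J=\nu_{|J|}\Big/\binom{D-1}{|J|-1},\qquad \mu_J=-1+\sum_{j\in J}\theta_{J,j}.
$$

All the $\theta_{J,j}$ have true value $0$, and all costs are $1$. For $j\in J$ with $j<D$, the parameter $\theta_{J,j}$ is the mean of a normal input source with variance $a_J$, paid for by budget $j$. If $D\in J$, then $\theta_{J,D}$ is an intercept internal to the simulator, whose output has normal noise of variance $a_J$. If $D\notin J$, the output has no noise.

Thus design $J$ has one private activity $(J,j)\in\mathcal A_j$ for each $j\in J$, with coefficient $a_J$. All other coefficients vanish. Counting subsets gives

$$
\sum_{J\ni j}a_J=1,\qquad \sum_{J\ni j,k}a_J=\sum_m\nu_m\frac{m-1}{D-1}=r\quad(j\ne k). \tag{8}
$$

Let $H\subseteq\{1,\dots,D\}$ be nonempty, with indicator vector $\mathbf 1_H$. For $j\in H$, set $x_{J,j}=a_J|J\cap H|/v_{|H|}$. By (8), these shares sum to one for each $j\in H$. Every design that meets $H$ then has $\sum_{j\in J\cap H}a_J/x_{J,j}=v_{|H|}$. Hence

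$$
V^*(\mathbf 1_H)\le v_{|H|}. \tag{9}
$$

Now take any $x\in\mathcal X$, and let $\rho=\max_Jv_{|J|}^{-1}\sum_{j\in J}a_J/x_{J,j}$. We show that $\rho\ge C_q$, and may assume $\rho<\infty$. By the Cauchy–Schwarz inequality, $\sum_{j\in J}x_{J,j}\ge a_J|J|^2/(\rho v_{|J|})$. Summing over $J$ gives

$$
D\ge\frac1\rho\sum_m\frac{\binom Dm}{\binom{D-1}{m-1}}\,\frac{\nu_mm^2}{v_m}=\frac D\rho\sum_m\nu_m\frac m{v_m}.
$$

On the support of $\nu$ we have $m=(q+m)^2/\gamma^2$, so $m/v_m=(q+1)(q+m)/\gamma^2$. Therefore

$$
\rho\ge\frac{(q+1)(q+\bar m)}{\gamma^2}=\frac{(q+1)^2+D-1}{\gamma^2}=C_q .
$$

By (9), $R(x)\ge\rho\ge C_q$. Comparison with the upper bound shows that $C_q=\rho_D$. For later use, we record what has been shown:

$$
\text{for every }x\in\mathcal X\text{ there is a design }J\text{ with}\quad\sum_{j\in J}\frac{a_J}{x_{J,j}}\ge\rho_D\,v_{|J|}. \tag{10}
$$

□

## 3 ALGORITHM

### 3.1 Computing the Allocation

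Although $R$ involves a supremum over all $\beta$, it can be minimized by one convex program with $O(K^2+S)$ variables.

**Lemma 3** The minimum $R^*$ of $R$ is the optimal value of the convex program

$$
\begin{aligned}
\min_{x\in\mathcal X,\ w^i\in\mathbb R_+^{\mathcal I},\ \rho}\quad&\rho\\
\text{s.t.}\quad&f_{ij}(x)\le\phi_j(w^i)&&\forall i\in\mathcal I,\ 1\le j\le D,\\
&\textstyle\sum_{k\in\mathcal I}w^i_k=\rho&&\forall i\in\mathcal I.
\end{aligned} \tag{11}
$$

The allocation $x^\circ$ in any optimal solution satisfies $R(x^\circ)=R^*\le\rho_D$.

*Proof.* Each $\phi_j$ is concave and homogeneous of degree one, being a sum of geometric means of linear functions. Let $C$ be the set of $y\in\mathbb R^D$ such that $y\le(\phi_j(w))_j$ for some distribution $w$. This set is closed and convex. By (3), its support function is $V^*(\beta)$ for $\beta\ge0$ and $+\infty$ otherwise. For $\rho>0$, it follows that $R(x)\le\rho$ exactly when $(f_{ij}(x))_j\in\rho C$ for every $i$. These are the constraints of (11). □

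### 3.2 A Fully Sequential Procedure

Now let the budgets vary. At stage $t$, resource $j$ delivers an amount $T_{j,t}\ge0$. This amount is revealed at stage $t$ and must be used in that stage or lost, as with staff hours or machine time. Write $B_j(t)=\sum_{\ell\le t}T_{j,\ell}$.

Let $n_s(t)$ be the cumulative effort given to activity $s$. Effort is divisible, and an activity with unit cost $c_s$ has produced $\lfloor n_s(t)/c_s\rfloor$ samples. Like the balancing algorithm of Wang and Zhou (2023), we evaluate the criterion at the cumulative efforts:

$$
W(n)=\max_{i\in\mathcal I}\sum_s\frac{a_{is}}{n_s},\qquad W^*(B)=V^*(1/B_1,\dots,1/B_D).
$$

Fixed factors such as $\lambda_{I,\eta}$ can be absorbed into $a$. The benchmark $W^*(B(t))$ is the best value available to a planner who knows the instance and $B(t)$ in advance.

**Assumption 2** (Consistent estimation) If every activity is sampled infinitely often, the estimates of $\mu_i(\theta^c)$, $\sigma_i^2$, and $g(i,s)$ converge almost surely to their true values.

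Wang and Zhou (2023, Section 3.1 and Lemma 3) give estimators for this purpose. Any estimators satisfying Assumption 2 may be used. Let $\bar x$ be the equal allocation, and put $\mathcal X_\varepsilon=(1-\varepsilon)\mathcal X+\varepsilon\bar x$.

---

**Algorithm 1** Budget-Free Resource Allocation

**Input:** tolerance $\varepsilon\in(0,1)$.

**For** $t=1,2,\dots$:

1. Estimate the best design and the coefficients $a_{is}$. Let $\widehat R_t$ be the function $R$ for the estimated instance.
2. Let $x(t)$ minimize $\widehat R_t(x)+\varepsilon\|x\|_2^2/D$ over $\mathcal X_\varepsilon$, using the constraints of (11). If the estimates are undefined or violate Assumption 1, take $x(t)=\bar x$.
3. For all $j$ simultaneously, give effort $T_{j,t}\,x_s(t)$ to each $s\in\mathcal A_j$.

**Output:** the estimated best design when the study ends.

---

## 4 WORST-CASE OPTIMALITY OF ALGORITHM 1

Algorithm 1 does not use the budgets when it chooses proportions. The next theorem shows that reacting to them cannot improve the worst-case constant.

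**Theorem 2** (Sequential procedures)

1. Under Assumptions 1 and 2, for every schedule with $B_j(t)\to\infty$ for all $j$, Algorithm 1 almost surely selects the best design for all large $t$, and
$$
\limsup_{t\to\infty}\frac{W(n(t))}{W^*(B(t))}\le\frac{R^*}{1-\varepsilon}+\varepsilon\le\frac{\rho_D}{1-\varepsilon}+\varepsilon .
$$
2. On the lower-bound instance of Theorem 1, consider any procedure in the model of Section 3.2. It may be randomized and may know the instance. There is a deterministic schedule with $T_{j,t}\in\{0,1\}$ and $B_j(t)\to\infty$ for all $j$ under which, almost surely,
$$
\limsup_{t\to\infty}\frac{W(n(t))}{W^*(B(t))}\ge\rho_D .
$$

*Proof.* For Part 1, each $s\in\mathcal A_j$ has $n_s(t)\ge\varepsilon\bar x_sB_j(t)\to\infty$. Almost surely, then, the estimated best design is eventually $b$ and the estimated coefficients converge to $a$.

For $x\in\mathcal X_\varepsilon$ and coefficients near $a$, the function $R$ is a maximum, over $\beta$ in the probability simplex, of a jointly continuous ratio. It is therefore jointly continuous in $x$ and the coefficients. It is also convex in $x$. Hence the true penalized objective has a unique minimizer $x^\varepsilon$, and $x(t)\to x^\varepsilon$.

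The cumulative share $\tilde x_s(t)=n_s(t)/B_j(t)$ is a weighted average of the $x_s(\ell)$ whose total weight diverges. So $\tilde x(t)\to x^\varepsilon$ as well, and

$$
\frac{W(n(t))}{W^*(B(t))}\le R(\tilde x(t))\longrightarrow R(x^\varepsilon).
$$

Since $\|x\|_2^2\le D$ on $\mathcal X$,

$$
R(x^\varepsilon)\le R\big((1-\varepsilon)x^\circ+\varepsilon\bar x\big)+\varepsilon\le\frac{R^*}{1-\varepsilon}+\varepsilon .
$$

For Part 2, we build a random schedule. Give each resource one unit, and then run cycles $\kappa=2,3,\dots$. Cycle $\kappa$ starts with all cumulative budgets equal to $N=(\kappa-1)!$. Draw a suboptimal design $J_\kappa$ uniformly, independently of everything else. Give one unit per stage to each resource outside $J_\kappa$ until it reaches $\kappa N$, and call that moment the *checkpoint*. Then bring the resources in $J_\kappa$ to $\kappa N$ in the same way.

Write $J=J_\kappa$. At the checkpoint, subadditivity of $V^*$, inequality (9), and $v_m\ge v_1=1$ give

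$$
W^*(B)=\frac{V^*(\mathbf 1_J+\kappa^{-1}\mathbf 1_{J^c})}N\le\frac{v_{|J|}\,(1+D/\kappa)}N . \tag{12}
$$

At the start of the cycle, the efforts satisfy $n\le Nx$ for some $x\in\mathcal X$. Let $J^*$ be the first design, in a fixed order, with $\sum_{j\in J^*}a_{J^*}/n_{J^*,j}\ge\rho_Dv_{|J^*|}/N$. It exists by (10), and it is determined before $J_\kappa$ is drawn.

If $J_\kappa=J^*$, the private activities of this design receive no further effort before the checkpoint. At the checkpoint, (12) then gives

$$
\frac{W(n)}{W^*(B)}\ge\frac{\rho_D}{1+D/\kappa}.
$$

Given the past, the event $J_\kappa=J^*$ has probability $1/|\mathcal I|$, so it occurs infinitely often almost surely. By Fubini's theorem, some fixed sequence $(J_\kappa)$ has the same property. □

The obstruction does not come from the criterion $W$ or from a particular estimator. In the lower-bound instance, regard all the $\theta_{J,j}$ as unknown. After known terms are subtracted, a sample from activity $(J,j)$ is an $\mathcal N(\theta_{J,j},a_J)$ observation, whatever input value is used in the simulation. Call a procedure *$\alpha$-valid* if it certifies $b$ as best with probability at most $\alpha$ whenever another design is better.

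**Theorem 3** (Error probabilities) Fix $\alpha\in(0,1)$ and integers $N,\kappa\ge1$. In the lower-bound instance, let all resources deliver one unit per stage for $N$ stages, after which those outside a set $J$ continue to $\kappa N$. Let $B$ be the final budget vector. For every $\alpha$-valid procedure in the model of Section 3.2, there is a choice of $J$ such that

$$
\mathbb P_{\theta=0}(b\text{ is certified})\,\log\frac1\alpha\ \le\ \frac{1+D/\kappa}{\rho_D}\cdot\frac1{2W^*(B)}+\log2 .
$$

**Remark 4.** A planner who knows $B$ can use the fixed allocation that is optimal at $\theta=0$, and certify $b$ when every estimated gap exceeds $\sqrt{2\log(1/\alpha)}$ standard errors. This rule is $\alpha$-valid. As $N\to\infty$, it succeeds at $\theta=0$ with probability tending to one if $\log(1/\alpha)\le(1-\varepsilon)/(2W^*(B))$. The allocation $x^\circ$ does the same with $\rho_DW^*(B)$ in place of $W^*(B)$. The factor $\rho_D$ in Theorem 3 is therefore sharp for large $N$ and $\kappa$.

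*Proof.* Under $\theta=0$, the expected efforts after $N$ stages do not depend on $J$. They are at most $Nx$ for some $x\in\mathcal X$. Choose $J$ by (10). The private activities of design $J$ receive no effort after stage $N$.

Consider the alternative in which the $\theta_{J,j}$, $j\in J$, are proportional to $1/x_{J,j}$ and sum to $1+\varepsilon$. If some $x_{J,j}$ is zero, put the whole shift on that coordinate. Design $J$ is then better than $b$. By the chain rule, the Kullback–Leibler divergence of the law of the observations at $\theta=0$ from their law under the alternative is at most

$$
\sum_{j\in J}\frac{Nx_{J,j}\theta_{J,j}^2}{2a_J}=\frac{(1+\varepsilon)^2N}{2\sum_{j\in J}a_J/x_{J,j}}\le\frac{(1+\varepsilon)^2N}{2\rho_Dv_{|J|}} .
$$

By data processing applied to the certification event, the divergence is at least $\mathbb P_{\theta=0}(b\text{ is certified})\log(1/\alpha)-\log2$. Let $\varepsilon\downarrow0$ and apply (12). □

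## 5 EXAMPLES

This section takes $D=2$, with resource 1 for data and resource 2 for simulation. All values are calculated analytically.

### 5.1 Comparison Baselines

1. **Joint optimum.** Minimize $V(\cdot,\beta)$ for a presumed $\beta$. This is the target allocation of Wang and Zhou (2023).
2. **Data first.** Choose the input shares to minimize $\max_if_{i1}$, and then choose the best simulation shares. This is the two-step rule of Wang and Zhou (2025).
3. **Budget-free.** Use the solution $x^\circ$ of (11).

### 5.2 Results

**Proposition 1** Let $D=2$.

1. Let $\kappa>1$, and evaluate the joint optimum for $\beta=(1,1)$ at $\beta=(1,1/\kappa)$. The supremum of its loss over instances is $\kappa$, even if the simulation shares are re-optimized.
2. The supremum of the loss of the data-first rule over instances is $2$, even when $\beta$ is known.

*Proof.* For the upper bound in Part 1, note that

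$$
V(x,(1,1/\kappa))\le V^*(1,1)\le\kappa V^*(1,1/\kappa).
$$

For the upper bound in Part 2, the rule does at least as well as optimizing each resource separately. Its value is thus at most $V^*(\beta_1,0)+V^*(0,\beta_2)\le2V^*(\beta)$.

For the lower bounds, take two suboptimal designs with unit gaps and one private source each. Only the first design has output noise, of variance one. It is optimal to give it all replications, so

$$
V=\max\Big\{\frac{\beta_1a_1}{x_1}+\beta_2,\ \frac{\beta_1a_2}{x_2}\Big\},\qquad x_1+x_2=1 .
$$

For Part 1, let $a_1=a_2=\varepsilon$. The optimum at $(1,1)$ equalizes the two terms, so $a_2/x_2>1$. No change to the simulation affects this term. Equal input shares give $V^*(1,1/\kappa)\le2\varepsilon+1/\kappa$. The loss is therefore at least $\kappa/(1+2\varepsilon\kappa)$.

For Part 2, let $a_1=\varepsilon^2$, $a_2=1$, and $\beta=(1,1)$. The data-first rule sets $a_1/x_1=a_2/x_2=1+\varepsilon^2$, so its value exceeds $2$. Taking $x_1=\varepsilon$ gives $V^*(1,1)\le1/(1-\varepsilon)$. Let $\varepsilon\downarrow0$ in both parts. □

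Part 1 describes a study that receives more computing time after its data have been collected. Having optimized for the old ratio, it may gain almost nothing from the extra replications. The budget-free allocation loses at most the factor $4-2\sqrt2$ on every instance and for every $\kappa$.

For $D=2$, the lower-bound instance of Theorem 1 has four designs and two input sources. Of the three suboptimal designs, one has only input uncertainty, one has only stochastic uncertainty, and one has both. Their coefficients are

$$
a_{\{1\}}=a_{\{2\}}=2-\sqrt2,\qquad a_{\{1,2\}}=\sqrt2-1.
$$

Formula (3) gives $V^*(1,0)=V^*(0,1)=1$ and $V^*(1,1)=\sqrt2$. Table 1 compares three allocations.

Table 1: Loss on the extremal instance with two budgets.

| Allocation | Share of each budget given to design $\{1,2\}$ | $\beta=(1,0)$ | $\beta=(1,1)$ | $\beta=(0,1)$ |
|---|---|---|---|---|
| Joint optimum for $(1,1)$ | $2-\sqrt2$ | 1.414 | 1 | 1.414 |
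| Each resource optimized alone | $\sqrt2-1$ | 1 | 1.414 | 1 |
| Budget-free | $1/2$ | 1.172 | 1.172 | 1.172 |

By (10), no allocation improves on the last row in all three columns.
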